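\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\rs{\rightsquigarrow}
\def\sumw{\sum_{w=1}^{W}}
\def\sums{\sum_{s=1}^{M_w}}
\def\HT{\textnormal{ht}}
\def\haj{\textnormal{haj}}
\def\cov{\textnormal{cov}}
\def\var{\textnormal{var}}
\def\pr{\textnormal{pr}}
\def\tr{\textnormal{tr}\,}
\def\cova{\textnormal{cov}_{\textnormal{a}}}
\def\I{\mathcal{I}}
\def\mt{\mathcal{T}}
\def\ii{\mathrm{i}}

\begin{document}

\title{\bf A short proof of the limit theorem for rerandomization in split-plot designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A split-plot experiment randomizes one factor across groups of units and a second factor within each group. Rerandomization repeats this assignment until the covariates are balanced. Shi, Zhao and Liu showed that the Horvitz--Thompson and Hajek estimators then converge to the sum of a normal vector and an independent truncated normal component. Their proof imports a central limit theorem for split-plot designs, which in turn relies on martingale theory and on the finite population central limit theorem. We give a short, self-contained proof under the same conditions that uses none of these results. If the groups were assigned by independent coin flips, the characteristic function of the linearized estimator would be a polynomial in the bias of the coin. This polynomial is bounded on a circle of radius two, so its coefficients decay geometrically. It follows at once that fixing the number of treated groups has a vanishing effect, and Lyapunov's theorem for independent variables then covers both stages of the design and both estimators.
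\end{abstract}

\section{Introduction}

Split-plot designs suit experiments in which one factor can be varied only across groups of units, called {\it whole plots}, while another can be varied across the individual units, called {\it subplots}. When covariates are available in advance, the experimenter can discard assignments that balance them poorly. \citet{Morgan2012} formalized this practice as rerandomization, and \citet{Li2018} found its large-sample effect in treatment-control experiments.

\citet{Shi2022} brought rerandomization to split-plot designs. Their main result, Theorem~2 of their paper, gives the asymptotic distributions of the Horvitz--Thompson and Hajek estimators under rerandomization by the Mahalanobis distance. It rests on their Theorem~1, the joint asymptotic normality of the effect estimator and the covariate contrasts. The existing proof has several layers. \citet{Shi2022} verified, for every linear combination of outcomes and covariates, the conditions of the split-plot central limit theorem of \citet{Zhao2022}. \citet{Zhao2022} obtained that theorem from a result of \citet{Ohlsson1989} on two-stage sampling. That result handles the second stage by a martingale central limit theorem and takes the asymptotic normality of the first stage as an input. The input is the finite population central limit theorem \citep{Erdos1959,Hajek1960}.

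Other routes to results of this kind are known. \citet{Hajek1960} coupled simple random sampling with Bernoulli sampling, and \citet{Chauvet2015} developed such couplings for multistage surveys. \citet{vonBahr1972} and \citet{Chen2015} proved Berry--Esseen bounds for sums sampled from independent random variables, by series expansions of the characteristic function and by Stein's method, respectively. Recent work on related two-stage experiments uses coupling \citep{Tian2026} or combines the finite population central limit theorem with a conditional one \citep{Liu2026}.

In this paper, we prove both theorems of \citet{Shi2022} from one elementary inequality, Lemma~\ref{lem::key}. It compares the characteristic functions under complete and Bernoulli randomization of the whole plots. Under the latter, the whole plots are independent and the textbook central limit theorem applies. The argument needs no martingale, coupling, or finite population central limit theorem, and no separate limit theorem for each stage.

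The ingredients have precedents. The strategy of passing to independent assignments is due to \citet{Hajek1960}. Closest to our calculation is \citet{vonBahr1972}, whose expansion also weights its terms by joint inclusion probabilities; we control all the terms by a single bound on a circle. Related bounds on symmetric polynomials of centered numbers appear in \citet{Roos2015} and \citet{Han2024}. Returning from a random to a fixed sample size through a bound in the complex plane is the idea of analytic de-Poissonization \citep{Jacquet1998}. The linearization and the covariance formula that we rederive are known \citep{Zhao2022}, and the final conditioning step follows \citet{Li2018}.

Our notation is as follows. Write $\I(\cdot)$ for the indicator function, $I_m$ for the identity matrix of order $m$, $\|\cdot\|$ for the Euclidean norm, $\ii$ for the imaginary unit, and $\rs$ for weak convergence.

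\section{Review of the split-plot design}

The setting is that of \citet{Shi2022}. There are $W$ whole plots, and whole plot $w$ contains the subplots $ws$, $s=1,\ldots,M_w$. Let $N=\sumw M_w$ and $\alpha_w=WM_w/N$, so that the $\alpha_w$'s average to one. Two binary factors A and B define four treatments $z=(ab)\in\mt=\{00,01,10,11\}$. Given positive integers with $W_0+W_1=W$ and $M_{w0}+M_{w1}=M_w$, the assignment has two stages:
\begin{itemize}
\item[(I)] the levels $A=(A_1,\ldots,A_W)$ of factor A are uniform over the binary vectors with $W_1$ ones;
\item[(II)] for each $w$, the levels $(B_{w1},\ldots,B_{wM_w})$ of factor B are uniform over the binary vectors with $M_{w1}$ ones.
\end{itemize}
These $W+1$ random vectors are independent and are the only source of randomness. Subplot $ws$ receives $Z_{ws}=(A_wB_{ws})$, which equals $(ab)$ with probability $p_aq_{wb}$, where $p_a=W_a/W$ and $q_{wb}=M_{wb}/M_w$. Throughout, $z=(ab)$ and $z'=(a'b')$.

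Each subplot has potential outcomes $Y_{ws}(z)$ and covariates $x_{ws}\in\mathbb R^L$, with $L$ fixed. We treat them together by setting
\[
R_{ws}(z)=\begin{pmatrix}Y_{ws}(z)\\ x_{ws}\end{pmatrix},\quad
\bar R_w(z)=\frac1{M_w}\sums R_{ws}(z),\quad
\bar R(z)=\begin{pmatrix}\bar Y(z)\\ \bar x\end{pmatrix}=\frac1W\sumw\alpha_w\bar R_w(z).
\]
The Horvitz--Thompson and Hajek estimators of the population mean $\bar R(z)$ are
\[
\hat R_{\HT}(z)=\frac1N\sum_{ws:Z_{ws}=z}\frac{R_{ws}(z)}{p_aq_{wb}},\qquad
\hat R_{\haj}(z)=\frac{\hat R_{\HT}(z)}{\hat 1_{\HT}(z)},\qquad
\hat 1_{\HT}(z)=\frac1N\sum_{ws:Z_{ws}=z}\frac1{p_aq_{wb}}.
\]
For $*=\HT,\haj$, let $\hat Y_*(z)$ and $\hat x_*(z)$ be the outcome and covariate parts of $\hat R_*(z)$. Dropping the argument $z$ means stacking over $\mt$ into a column vector. The two main effects and the interaction form the vector $\tau=G\bar Y$, estimated by $\hat\tau_*=G\hat Y_*$, where
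\[
G=\frac12\begin{pmatrix}-1&-1&1&1\\-1&1&-1&1\\2&-2&-2&2\end{pmatrix}.
\]

\section{Rerandomization in split-plot designs}

\subsection{Rerandomization schemes}

The same contrasts, applied to the covariates, give the imbalance $\hat\tau_{*,x}=(G\otimes I_L)\hat x_*\in\mathbb R^{3L}$. For a fixed $d>0$, the two schemes of \citet{Shi2022} keep an assignment on the respective events
\[
\mathcal M_{\HT}=\{\hat\tau_{\HT,x}^\T\cov(\hat\tau_{\HT,x})^{-1}\hat\tau_{\HT,x}\le d\},\qquad
\mathcal M_{\haj}=\{\hat\tau_{\haj,x}^\T\cova(\hat\tau_{\haj,x})^{-1}\hat\tau_{\haj,x}\le d\}.
\]
The first uses the exact covariance. The second uses the asymptotic covariance $\cova(\hat\tau_{\haj,x})=W^{-1}\Sigma_{\haj,xx}$ defined below. The distribution of $\hat\tau_*$ under rerandomization is its conditional distribution given $\mathcal M_*$.

\subsection{Asymptotic distribution}

To cover both estimators at once, let $\beta_w=1$ if $*=\HT$ and $\beta_w=\alpha_w$ if $*=\haj$. In either case the vectors $\mu_w(z)=\alpha_w\bar R_w(z)-\beta_w\bar R(z)$ satisfy
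\begin{equation}\label{eq::center}
\sumw\mu_w(z)=0.
\end{equation}
The between- and within-whole-plot covariances are
\begin{align*}
S_*(z,z')&=\frac1{W-1}\sumw\mu_w(z)\mu_w(z')^\T,\\
S_w(z,z')&=\frac{\alpha_w^2}{M_w-1}\sums\{R_{ws}(z)-\bar R_w(z)\}\{R_{ws}(z')-\bar R_w(z')\}^\T.
\end{align*}
Let $V_*$ be the matrix with blocks $V_*(z,z')=H(z,z')S_*(z,z')+\Psi(z,z')$, where
\[
H(z,z')=\frac{\I(a=a')}{p_a}-1,\qquad
\Psi(z,z')=\frac{\I(a=a')}{Wp_a}\sumw\Big\{\frac{\I(b=b')}{q_{wb}}-1\Big\}\frac{S_w(z,z')}{M_w}.
\]
Let $\Gamma$ be the fixed matrix that applies $G$ to the outcome coordinates and $G\otimes I_L$ to the covariate coordinates. The rows of $G$ sum to zero, so
\begin{equation}\label{eq::Gamma}
\Gamma(\hat R_*-\bar R)=\begin{pmatrix}\hat\tau_*-\tau\\ \hat\tau_{*,x}\end{pmatrix}.
\end{equation}
Define
\[
\Sigma_*=\Gamma V_*\Gamma^\T=\begin{pmatrix}\Sigma_{*,\tau\tau}&\Sigma_{*,\tau x}\\ \Sigma_{*,x\tau}&\Sigma_{*,xx}\end{pmatrix},\qquad
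\Sigma^\bot_{*,\tau\tau}=\Sigma_{*,\tau\tau}-\Sigma_{*,\tau x}\Sigma_{*,xx}^{-1}\Sigma_{*,x\tau}.
\]
These are the matrices of \citet{Shi2022}, who list the outcome, covariate, and cross parts of $S_*$ and $\Psi$ separately. Let $m_w(z)=M_w^{-1}\sums\|R_{ws}(z)\|^4$. Condition~\ref{cond::1} below is their Conditions 1 and 2 in our stacked notation.

\begin{condition}\label{cond::1}
As $W\to\infty$, for all $z,z'\in\mt$ and $*=\HT,\haj$,
\begin{itemize}
\item[(i)] $W^{-1}\sumw\alpha_w^2=O(1)$ and $W^{-2}\sumw\alpha_w^4=o(1)$;
\item[(ii)] $p_a$ converges to a point of $(0,1)$, and the $q_{wb}$'s stay uniformly away from $0$ and $1$;
\item[(iii)] $\bar Y(z)$, $S_*(z,z')$, and $\Psi(z,z')$ converge, and $\Sigma_{*,xx}$ and the covariate block of $S_*(z,z)$ have invertible limits;
\item[(iv)] $W^{-1}\max_w\|\alpha_w\bar R_w(z)-\bar R(z)\|^2=o(1)$;
\item[(v)] $W^{-1}\sumw\alpha_w^2m_w(z)=O(1)$ and $W^{-2}\sumw\alpha_w^4m_w(z)=o(1)$.
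\end{itemize}
\end{condition}

In limiting distributions, $V_*$, $\Sigma_*$, and their blocks stand for their limits. The next two results are Theorems 1 and 2 of \citet{Shi2022}.

\begin{theorem}\label{thm::clt}
Under Condition~\ref{cond::1}, for $*=\HT,\haj$,
\[
\sqrt W\begin{pmatrix}\hat\tau_*-\tau\\ \hat\tau_{*,x}\end{pmatrix}\rs\mathcal N(0,\Sigma_*).
\]
\end{theorem}

Theorem~\ref{thm::clt} describes the design before any assignment is discarded. Restricting its limit to the acceptance region gives the main theorem.

\begin{theorem}\label{thm::rerand}
Let $D\sim\mathcal N(0,I_{3L})$, let $\zeta_{3L,d}$ have the distribution of $D$ given $\|D\|^2\le d$, and let $\epsilon\sim\mathcal N(0,I_3)$ be independent of both. Under Condition~\ref{cond::1}, for $*=\HT,\haj$,
\[
\sqrt W(\hat\tau_*-\tau)\mid\mathcal M_*\ \rs\ (\Sigma^\bot_{*,\tau\tau})^{1/2}\epsilon+\Sigma_{*,\tau x}\Sigma_{*,xx}^{-1/2}\zeta_{3L,d}.
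\]
\end{theorem}

Theorem~\ref{thm::rerand} says that rerandomization shrinks the part of the estimation error explained by the imbalance and leaves the rest alone. Both theorems allow $\Sigma_*$ to be singular and the whole-plot sizes to be bounded or unbounded.

\subsection{Reduction to independent whole plots}

After linearization, each estimator is a sum over whole plots. Its terms are dependent only because $\sumw A_w$ is fixed. Lemma~\ref{lem::key} below removes this dependence. Let $\tilde A_1,\ldots,\tilde A_W$ be independent Bernoulli$(p_1)$ variables, independent of the design.

\begin{lemma}\label{lem::key}
Let $(\xi_w(0),\xi_w(1))$, $w=1,\ldots,W$, be independent pairs of real random variables, independent of $(A,\tilde A)$. Suppose that $v=\sumw E\{\xi_w(0)^2+\xi_w(1)^2\}$ is finite and that $\sumw E\xi_w(a)=0$ for $a=0,1$. Then
\[
\Big|E\exp\Big\{\ii\sumw\xi_w(A_w)\Big\}-E\exp\Big\{\ii\sumw\xi_w(\tilde A_w)\Big\}\Big|\le\frac{2e^{8v}}{W}.
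\]
\end{lemma}

In our application, $\xi_w(a)$ is the contribution that whole plot $w$ would make under level $a$ of factor A. Stage (II) is absorbed into its distribution and therefore needs no limit theorem of its own. The centering assumption is supplied by \eqref{eq::center}. It cannot be dropped: for $\xi_w(a)=a/\sqrt W$, the first sum is constant whereas the second has variance $p_0p_1$.

\section{Discussion}

We derived the asymptotic distribution under split-plot rerandomization from Lemma~\ref{lem::key} and the central limit theorem for independent variables. The proof uses neither Condition~\ref{cond::1}(iv) nor the uniform bounds on the $q_{wb}$'s. With the covariates omitted, it also proves the central limit theorem of \citet{Zhao2022} for the $2^2$ design. \citet{Shi2022} go on to study efficiency, covariance estimation, and covariate adjustment. Those results combine Theorems~\ref{thm::clt} and \ref{thm::rerand} with further arguments, which we have not revisited.

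\bigskip
\begin{center}{\large\bf Supplementary Materials}\end{center}
\noindent Complete proofs follow the references.

\begin{thebibliography}{99}

\bibitem[Billingsley(1995)]{Billingsley1995}
Billingsley, P. (1995), {\it Probability and Measure}, 3rd edn, Wiley.

\bibitem[Chauvet(2015)]{Chauvet2015}
Chauvet, G. (2015), `Coupling methods for multistage sampling', {\it Annals of Statistics} {\bf 43}, 2484--2506.

\bibitem[Chen and Fang(2015)]{Chen2015}
Chen, L. H. Y. and Fang, X. (2015), `On the error bound in a combinatorial central limit theorem', {\it Bernoulli} {\bf 21}, 335--359.

\bibitem[Erd\H{o}s and R\'enyi(1959)]{Erdos1959}
Erd\H{o}s, P. and R\'enyi, A. (1959), `On the central limit theorem for samples from a finite population', {\it Publ. Math. Inst. Hungar. Acad. Sci.} {\bf 4}, 49--61.

\bibitem[H\'ajek(1960)]{Hajek1960}
H\'ajek, J. (1960), `Limiting distributions in simple random sampling from a finite population', {\it Publ. Math. Inst. Hungar. Acad. Sci.} {\bf 5}, 361--374.

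\bibitem[Han and Niles-Weed(2024)]{Han2024}
Han, Y. and Niles-Weed, J. (2024), `Approximate independence of permutation mixtures', arXiv:2408.09341.

\bibitem[Jacquet and Szpankowski(1998)]{Jacquet1998}
Jacquet, P. and Szpankowski, W. (1998), `Analytical depoissonization and its applications', {\it Theoretical Computer Science} {\bf 201}, 1--62.

\bibitem[Li et~al.(2018)]{Li2018}
Li, X., Ding, P. and Rubin, D. B. (2018), `Asymptotic theory of rerandomization in treatment--control experiments', {\it Proceedings of the National Academy of Sciences} {\bf 115}, 9157--9162.

\bibitem[Liu et~al.(2026)]{Liu2026}
Liu, J., Shaikh, A. M. and Zhong, L. (2026), `Randomization tests in randomized saturation designs', arXiv:2607.04257.

\bibitem[Morgan and Rubin(2012)]{Morgan2012}
Morgan, K. L. and Rubin, D. B. (2012), `Rerandomization to improve covariate balance in experiments', {\it Annals of Statistics} {\bf 40}, 1263--1282.

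\bibitem[Ohlsson(1989)]{Ohlsson1989}
Ohlsson, E. (1989), `Asymptotic normality for two-stage sampling from a finite population', {\it Probability Theory and Related Fields} {\bf 81}, 341--352.

\bibitem[Roos(2015)]{Roos2015}
Roos, B. (2015), `On Bobkov's approximate de Finetti representation via approximation of permanents of complex rectangular matrices', {\it Proceedings of the American Mathematical Society} {\bf 143}, 1785--1796.

\bibitem[Shi et~al.(2022)]{Shi2022}
Shi, W., Zhao, A. and Liu, H. (2022), `Rerandomization and covariate adjustment in split-plot designs', arXiv:2209.12385.

\bibitem[Tian et~al.(2026)]{Tian2026}
Tian, P., Ren, J. and Ma, Y. (2026), `Balancing covariates in survey experiments', arXiv:2602.07390.

\bibitem[von Bahr(1972)]{vonBahr1972}
von Bahr, B. (1972), `On sampling from a finite set of independent random variables', {\it Z. Wahrscheinlichkeitstheorie verw. Gebiete} {\bf 24}, 279--286.

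\bibitem[Zhao and Ding(2022)]{Zhao2022}
Zhao, A. and Ding, P. (2022), `Reconciling design-based and model-based causal inferences for split-plot experiments', {\it Annals of Statistics} {\bf 50}, 1170--1192.

\end{thebibliography}

\newpage
\renewcommand\thesection{S\arabic{section}}
\renewcommand\thelemma{S\arabic{lemma}}
\renewcommand\theequation{S\arabic{equation}}
\setcounter{section}{0}
\setcounter{lemma}{0}
\setcounter{equation}{0}

\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs}

Apart from L\'evy's continuity theorem, Slutsky's theorem, and the continuous mapping theorem, the only limit theorem we quote is Lyapunov's \citep[Theorem 27.3]{Billingsley1995}. We use it in the following form. If, for each $W$, the variables $\eta_1,\ldots,\eta_W$ are independent, with $\sum_wE\eta_w=0$, $\sum_w\var(\eta_w)\to\sigma^2$, and $\sum_wE\eta_w^4\to0$, then $\sum_w\eta_w\rs\mathcal N(0,\sigma^2)$. This follows from the usual statement because $E(\eta_w-E\eta_w)^4\le16E\eta_w^4$; the case $\sigma=0$ is Chebyshev's inequality.

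\subsection{Proof of Lemma~\ref{lem::key}}

\begin{proof}[Proof of Lemma~\ref{lem::key}]
Let $u_w(a)=Ee^{\ii\xi_w(a)}-1$ for $a=0,1$. Extend $u_w$ to complex $\lambda$ by $u_w(\lambda)=(1-\lambda)u_w(0)+\lambda u_w(1)$, and define
\[
F(\lambda)=\prod_{w=1}^W\{1+u_w(\lambda)\}=\sum_{j=0}^Wc_j\lambda^j.
\]
By conditioning on $A$, the first expectation in the lemma equals $E\prod_w\{1+u_w(A_w)\}$. Each factor is affine in $A_w$. The product is thus a linear combination of the monomials $\prod_{w\in J}A_w$ over $J\subset\{1,\ldots,W\}$, and the coefficients with $|J|=j$ add up to $c_j$. By symmetry, all monomials of degree $j$ have the same mean $\pi_j=\pr(A_1=\cdots=A_j=1)$. With $\tilde A$ in place of $A$, that mean is $p_1^j$. The difference to be bounded is therefore
\begin{equation}\label{eq::diff}
\sum_{j=0}^Wc_j(\pi_j-p_1^j).
\end{equation}

Draw $j$ whole plots uniformly with replacement. They all fall in a given set of size $W_1$ with probability $p_1^j$, and with conditional probability $\pi_j$ given that no draw is repeated. Hence $|\pi_j-p_1^j|$ is at most the probability of a repeat, which is at most $\binom j2/W$.

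It remains to bound $c_j$. The inequalities $|e^{\ii y}-1-\ii y|\le y^2/2$ and $|e^{\ii y}-1|\le|y|$, together with $\sum_wE\xi_w(a)=0$, give
\[
\sum_{a=0,1}\Big|\sumw u_w(a)\Big|\le\frac v2,\qquad\sum_{a=0,1}\sumw|u_w(a)|^2\le v.
\]
On the circle $|\lambda|=2$ we have $|1-\lambda|\le3$. Thus $|\sum_wu_w(\lambda)|\le3v/2$ and, by the Cauchy--Schwarz inequality, $\sum_w|u_w(\lambda)|^2\le13v$. Since
\[
|1+u|^2=1+2\operatorname{Re}u+|u|^2\le\exp(2\operatorname{Re}u+|u|^2),
\]
we get $|F(\lambda)|^2\le e^{3v+13v}$ on this circle. Cauchy's estimate yields $|c_j|\le2^{-j}e^{8v}$. So \eqref{eq::diff} has modulus at most $W^{-1}e^{8v}\sum_{j\ge0}\binom j22^{-j}=2e^{8v}/W$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm::clt}}

To identify the covariance, we apply the following classical identity to each stage.

\begin{lemma}\label{lem::cov}
Split $n$ items uniformly at random into groups $0$ and $1$ of positive sizes $n\rho_0$ and $n\rho_1$. For fixed vectors $f_j$ and $g_j$ with averages $\bar f$ and $\bar g$, let $\hat f$ be the average of the $f_j$'s in group $k$ and $\hat g$ the average of the $g_j$'s in group $l$. Then, with $h=\I(k=l)/\rho_k-1$,
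\[
\cov(\hat f,\hat g)=\frac{h}{n(n-1)}\sum_{j=1}^n(f_j-\bar f)(g_j-\bar g)^\T.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem::cov}]
We may assume $\bar f=0$ and $\bar g=0$. Let $K_j$ be the group of item $j$. The covariance of $\I(K_j=k)/\rho_k$ and $\I(K_{j'}=l)/\rho_l$ is $h$ for $j'=j$. Its sum over $j'$ is zero because the group sizes are fixed, so by symmetry it is $-h/(n-1)$ for $j'\ne j$. As $\sum_{j'\ne j}g_{j'}=-g_j$, we obtain $\cov(\hat f,\hat g)=n^{-2}\{h+h/(n-1)\}\sum_jf_jg_j^\T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm::clt}]
{\it Step 1: a sum over whole plots.} For every $w$ and $z=(ab)$, whether or not $A_w=a$, define
\[
r_w(z)=\frac{\alpha_w}{M_{wb}}\sum_{s:B_{ws}=b}R_{ws}(z)-\beta_w\bar R(z).
\]
This vector has mean $\mu_w(z)$ and depends only on stage (II) in whole plot $w$. Let
\[
U(z)=\frac1{\sqrt W}\sumw\frac{\I(A_w=a)}{p_a}\,r_w(z),\qquad
\hat\beta_a=\frac1{W_a}\sum_{w:A_w=a}\beta_w,
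\]
and define $\tilde U$ like $U$, with $\tilde A$ in place of $A$. Because $(Np_aq_{wb})^{-1}=\alpha_w/(W_aM_{wb})$, we have $U(z)=\sqrt W\{\hat R_{\HT}(z)-\hat\beta_a\bar R(z)\}$, with $\hat\beta_a=1$ for $*=\HT$ and $\hat\beta_a=\hat1_{\HT}(z)$ for $*=\haj$. In both cases,
\begin{equation}\label{eq::lin}
\sqrt W\{\hat R_*(z)-\bar R(z)\}=U(z)/\hat\beta_a.
\end{equation}
Here $E\hat\beta_a=1$, and $\var(\hat\beta_a)=O(W^{-1})$ by Lemma~\ref{lem::cov} and Condition~\ref{cond::1}(i). By \eqref{eq::Gamma} and Slutsky's theorem, it suffices to show that $U\rs\mathcal N(0,V_*)$.

{\it Step 2: moments.} Lemma~\ref{lem::cov}, applied within whole plot $w$, gives
\[
\cov\{r_w(z),r_w(z')\}=\Big\{\frac{\I(b=b')}{q_{wb}}-1\Big\}\frac{S_w(z,z')}{M_w}.
\]
Stage (II) is independent across whole plots, so $E[\cov\{U(z),U(z')\mid A\}]=\Psi(z,z')$, and the same holds for $\tilde U$ given $\tilde A$. The conditional means $E\{U(z)\mid A\}=\sqrt W\,W_a^{-1}\sum_{w:A_w=a}\mu_w(z)$ have covariances $H(z,z')S_*(z,z')$ by Lemma~\ref{lem::cov}. For $\tilde U$, independence gives $W^{-1}H(z,z')\sum_w\mu_w(z)\mu_w(z')^\T=(1-W^{-1})H(z,z')S_*(z,z')$ instead. By the law of total covariance and Condition~\ref{cond::1}(ii)--(iii),
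\begin{equation}\label{eq::cov}
\cov(U)=V_*,\qquad\cov(\tilde U)=V_*+o(1).
\end{equation}
The mean and covariance of $r_w(z)$ also give
\begin{equation}\label{eq::second}
\frac1W\sumw E\|r_w(z)\|^2=(1-W^{-1})\,\tr S_*(z,z)+p_a\,\tr\Psi(z,z)=O(1).
\end{equation}
For the fourth moments, Jensen's inequality and Condition~\ref{cond::1}(v) show that
\[
\|\bar R(z)\|^4\le\Big\{\frac1W\sumw\alpha_w\|\bar R_w(z)\|^2\Big\}^2\le\frac1W\sumw\alpha_w^2m_w(z)=O(1).
\]
By Jensen's inequality again, $E\|M_{wb}^{-1}\sum_{s:B_{ws}=b}R_{ws}(z)\|^4\le m_w(z)$. Parts (i) and (v) of Condition~\ref{cond::1} then imply
\begin{equation}\label{eq::fourth}
\frac1{W^2}\sumw E\|r_w(z)\|^4\le\frac8{W^2}\sumw\big\{\alpha_w^4m_w(z)+\beta_w^4\|\bar R(z)\|^4\big\}=o(1).
\end{equation}

{\it Step 3: normality.} Fix a vector $t$ with blocks $t(z)\in\mathbb R^{1+L}$, and set
\[
\xi_w(a)=\frac1{p_a\sqrt W}\sum_{b=0,1}t(ab)^\T r_w(ab),
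\]
so that $t^\T U=\sum_w\xi_w(A_w)$ and $t^\T\tilde U=\sum_w\xi_w(\tilde A_w)$. The pairs $(\xi_w(0),\xi_w(1))$ are independent of each other and of $(A,\tilde A)$. They satisfy $\sum_wE\xi_w(a)=0$ by \eqref{eq::center}, and $v=O(1)$ by \eqref{eq::second}. Lemma~\ref{lem::key} gives
\[
Ee^{\ii t^\T U}=Ee^{\ii t^\T\tilde U}+O(W^{-1}).
\]
The terms $\xi_w(\tilde A_w)$ are independent. Their means sum to zero, their variances sum to $t^\T V_*t+o(1)$ by \eqref{eq::cov}, and their fourth moments sum to $o(1)$ by \eqref{eq::fourth}. By Lyapunov's theorem, the right-hand side tends to $\exp(-t^\T V_*t/2)$. Since $t$ is arbitrary, $U\rs\mathcal N(0,V_*)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm::rerand}}

\begin{proof}[Proof of Theorem~\ref{thm::rerand}]
Let $C_W$ be $W$ times the covariance matrix in the definition of $\mathcal M_*$. It converges to the invertible limit of $\Sigma_{*,xx}$. This holds by definition for $*=\haj$, and by \eqref{eq::Gamma}, \eqref{eq::lin}, and \eqref{eq::cov} for $*=\HT$, where $\hat\beta_a=1$. For large $W$, put
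\[
\Delta_W=\sqrt W(\hat\tau_*-\tau),\qquad D_W=\sqrt W\,C_W^{-1/2}\hat\tau_{*,x},
\]
so that $\mathcal M_*=\{\|D_W\|^2\le d\}$. By Theorem~\ref{thm::clt} and Slutsky's theorem,
\[
(\Delta_W,D_W)\rs(\Delta,D),\qquad\Delta=(\Sigma^\bot_{*,\tau\tau})^{1/2}\epsilon+\Sigma_{*,\tau x}\Sigma_{*,xx}^{-1/2}D,
\]
because $(\Delta,D)$ is centered normal with $\cov(\Delta)=\Sigma_{*,\tau\tau}$, $\cov(\Delta,D)=\Sigma_{*,\tau x}\Sigma_{*,xx}^{-1/2}$, and $\cov(D)=I_{3L}$. We have $\pr(\|D\|^2=d)=0$ and $\pr(\|D\|^2\le d)>0$. For every bounded continuous $f$, the continuous mapping theorem therefore gives
\[
E\{f(\Delta_W)\mid\mathcal M_*\}=\frac{E\{f(\Delta_W)\I(\|D_W\|^2\le d)\}}{\pr(\|D_W\|^2\le d)}\longrightarrow E\{f(\Delta)\mid\|D\|^2\le d\}.
\]
As $\epsilon$ is independent of $D$, the conditional distribution of $(\epsilon,D)$ given $\|D\|^2\le d$ is that of $(\epsilon,\zeta_{3L,d})$. This is the asserted limit.
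\end{proof}

\end{document}
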